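# The path quantifier in Strategy Logic when strategies are programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight and Maubert extended Strategy Logic (SL) with a quantifier over the outcomes of a partial strategy assignment, and showed that the resulting logic, BSL, translates back into SL. We ask whether this remains true when strategies must be programs. We let strategy quantifiers range over any class of computable strategies that contains the one-counter strategies and has an arithmetical index set, and we leave the path quantifier unchanged. BSL is then strictly more expressive than SL on finite structures with perfect information. Moreover, each level of nesting of path quantifiers, not counting those applied to a single "next" or "until", is worth exactly one hyperjump. On a family $\mathcal G_1,\mathcal G_2,\dots$ of finite one-agent structures, SL defines exactly the arithmetical sets of indices, and $k$ levels define exactly the sets arithmetical in the $k$-th hyperjump of $\emptyset$. Model checking is many-one equivalent to the $\omega$-th Turing jump for SL and to the $\omega$-th hyperjump for BSL, already on a two-state structure. Knowledge operators with computable indistinguishability relations do not raise these degrees. For the class of all computable strategies, the One-Goal fragment keeps its usual semantics on finite structures, while the Boolean-Goal fragment is as hard as SL.

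## 1 Introduction

Strategy Logic (SL) [3, 16] specifies multi-agent systems by quantifying over strategies and binding them to agents. Its model-checking problem on finite structures with perfect information is decidable [16], and remains so on pushdown arenas [14]. Knight and Maubert [11] introduced a branching-time version, BSL, whose *path quantifier* ranges over the plays left open by the strategies currently in force. This quantifier has since become part of several logics for imperfect information [2, 13]. Under perfect information it is regarded as an abbreviation, because BSL and SL translate into each other in linear size [11, Theorem 1].

The translation into SL replaces a path by strategies that produce it. It thus relies on every play being the outcome of some strategies. However, the two quantifiers model different things. A strategy is something that an agent has to execute, and it is natural to require it to be a program. A path describes how the unconstrained part of the system happens to behave, and there is no reason for it to be computable. This raises a question: *if strategies must be programs, what does the path quantifier add?*

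Restrictions on strategies have been studied from several sides. Computability of winning strategies goes back to Rabin [18]. For finite-memory strategies, his regularity theorem [19] implies that nothing changes (Proposition 1). For memoryless strategies, Laroussinie and Markey [12, Section 7.1] point out that implicit quantification over all behaviours differs from explicit quantification over restricted strategies. This is the closest observation that we know. Siefkes [21] studied monadic theories with quantifiers restricted to computable sets, and Avigad and Gasarch [1] and Taranovsky [22] asked whether this restriction of the theory of the binary tree is decidable. Recently, Pshenitsyn [17] showed that SL *satisfiability* is equivalent to second-order arithmetic, using infinitely many actions and unrestricted strategies. To our knowledge, the power of the path quantifier over computable strategies has not been considered.

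In this work we determine it, for every class of computable strategies that contains the one-counter strategies and has an arithmetical index set. Examples are the pushdown strategies, the polynomial-time strategies and all computable strategies. Let $H_k$ be the $k$-th hyperjump of the empty set. Let $\mathrm{BSL}_k$ allow $k$ nested path quantifiers, not counting those applied to a single "next" or "until". We obtain the following picture for finite structures, where $\mathcal G_m$ is a one-agent structure that counts modulo $m$.

| Logic | Definable sets $\{m:\mathcal G_m\models\Phi\}$ | Many-one degree of model checking |
|---|---|---|
| SL | the arithmetical sets | $\emptyset^{(\omega)}$ (true arithmetic) |
| $\mathrm{BSL}_k$ | the sets arithmetical in $H_k$ | $H_k^{(\omega)}$ |
| BSL | the sets arithmetical in some $H_k$ | the $\omega$-th hyperjump $H_\omega$ |

So an operator that is redundant for finite-memory strategies and for arbitrary strategies generates a strict infinite hierarchy in between. One counter in the memory of the strategies is enough.

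The proof has two steps. First, tuples of strategies describe runs of counter programs, which lets the logic quantify over prescribed complexity classes of sets of integers. That repeated acceptance captures $\Sigma^1_1$ is classical [7]. Second, we interpret arithmetic, with cohesive sets as numbers. Coding arithmetic with parameters, and recognising the standard model through definable subsets, follows the general plan of Harrington and Nies [8] for the lattice of computably enumerable sets. Their theorem and our first step would already give the degree for SL. The results on definability and on BSL use the direct coding given here.

The paper is organised as follows. Section 2 fixes definitions. Section 3 introduces the classes of strategies and proves the upper bounds. Section 4 proves the lower bounds and the main theorems. Section 5 treats knowledge operators and the usual fragments of SL, and Section 6 concludes.

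## 2 Preliminaries

Let $Ag$ and $Act$ be finite non-empty sets of agents and actions, and let $Dec=Act^{Ag}$ be the set of decisions.

### 2.1 Concurrent game structures

A *concurrent game structure* (CGS) $\mathcal G$ consists of a set of states labelled with atomic propositions, an initial state, and a transition function that maps a state and a decision to a state. All CGSs in this paper are finite.

A *history* is a word $h\in Dec^*$, and a *play* is a word $\pi=\pi_0\pi_1\dots\in Dec^\omega$. We write $\mathrm{st}(h)$ for the state that $h$ reaches from the initial state, and $\pi_{<i}$ for the prefix of $\pi$ of length $i$. A *strategy* is a function $\sigma:Dec^*\to Act$. An *assignment* $\chi$ is a finite partial map from agents and variables to strategies. The set $\mathrm{out}(h,\chi)$ consists of the plays $\pi$ extending $h$ such that $\pi_i(a)=\chi(a)(\pi_{<i})$ for all $i\ge|h|$ and all agents $a$ in the domain of $\chi$.

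### 2.2 Branching-time Strategy Logic

The state formulas $\varphi$ and path formulas $\psi$ of BSL are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid(a,x)\varphi\mid(a,?)\varphi\mid\mathbf E\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$
We use the usual abbreviations, including $[\![x]\!]$, $\mathbf F$, $\mathbf G$ and the weak until $\mathbf W$.

The semantics depends on a class $\mathcal C$ of strategies. Boolean connectives are standard, and $\mathcal G,\chi,h\models_{\mathcal C}\varphi$ holds in the following cases.

| $\varphi$ | Condition |
|---|---|
| $p$ | $p$ labels $\mathrm{st}(h)$ |
| $\langle\!\langle x\rangle\!\rangle\varphi'$ | $\mathcal G,\chi[x\mapsto\sigma],h\models_{\mathcal C}\varphi'$ for some $\sigma\in\mathcal C$ |
| $(a,x)\varphi'$ | $\mathcal G,\chi[a\mapsto\chi(x)],h\models_{\mathcal C}\varphi'$ |
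| $(a,?)\varphi'$ | $\mathcal G,\chi',h\models_{\mathcal C}\varphi'$, where $\chi'$ is $\chi$ with $a$ removed from its domain |
| $\mathbf E\psi$ | some $\pi\in\mathrm{out}(h,\chi)$ satisfies $\psi$ at the position following $h$ |

Path formulas are read as in LTL, a state formula $\varphi$ being true at position $i$ of $\pi$ if $\mathcal G,\chi,\pi_{<i}\models_{\mathcal C}\varphi$. Sentences are evaluated at the empty history with the empty assignment. The *usual semantics* takes for $\mathcal C$ the class of all strategies.

In [11], formulas are evaluated in states and strategies are shifted along plays. We keep the whole history instead, as in [13]. For the class of all strategies, and for that of computable ones, the two presentations agree on BSL sentences, since a fixed prefix can be added to or removed from the input of a strategy.

SL has neither $\mathbf E$ nor $(a,?)$, and applies temporal operators only when all agents are bound. There is then a single outcome, so for every $\mathcal C$ we may view SL as a fragment of BSL by placing $\mathbf E$ before each $\mathbf X$ and $\mathbf U$. We leave these occurrences of $\mathbf E$ implicit.

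**Definition 1.** A path quantifier is *finitary* if it has the form $\mathbf{EX}\varphi$ or $\mathbf E(\varphi\,\mathbf U\,\varphi')$ with $\varphi,\varphi'$ state formulas. The *rank* of a formula is the nesting depth of its other path quantifiers. $\mathrm{BSL}_k$ is the set of formulas of rank at most $k$.

In particular $\mathrm{SL}\subseteq\mathrm{BSL}_0$.

### 2.3 Jumps and hyperjumps

We write c.e. for computably enumerable, $W_e^Z$ for the $e$-th set c.e. in $Z\subseteq\mathbb N$, and $W_e$ for $W_e^\emptyset$. The $l$-th Turing jump of $Z$ is $Z^{(l)}$, and $Z^{(\omega)}=\{\langle l,n\rangle:n\in Z^{(l)}\}$. The *hyperjump* of $Z$ is
$$Z^\sharp=\{\langle e,u\rangle:\text{there is no infinite sequence }u=u_0,u_1,\dots\text{ with }\langle u_i,u_{i+1}\rangle\in W_e^Z\text{ for all }i\}.$$
We let $H_0=\emptyset$, $H_{k+1}=H_k^\sharp$ and $H_\omega=\{\langle k,n\rangle:n\in H_k\}$.

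A set $K$ is *cohesive* if it is infinite and, for every c.e. set $W$, one of $K\cap W$ and $K\setminus W$ is finite. We use the following standard facts [20].

- **(F1)** A set is arithmetical in $Z$ iff it is first-order definable in $(\mathbb N,+,\times,Z)$. The theory of this structure is many-one equivalent to $Z^{(\omega)}$. For $l\ge1$, the $\Sigma^0_l(Z)$ sets are the sets c.e. in $Z^{(l-1)}$.
- **(F2)** Every $\Sigma^1_1(Z)$ set has the form $\{n:\exists f\,\forall i\;V(n,f{\restriction}i)\}$ with $V$ computable in $Z$. From a $\Sigma^1_1(Z)$ definition one can compute a many-one reduction of the set to $\mathbb N\setminus Z^\sharp$. The latter set is $\Sigma^1_1(Z)$ and is not arithmetical in $Z$.
- **(F3)** There is an arithmetical cohesive set, for instance the complement of a maximal set [5]. Infinite subsets of a cohesive set are cohesive, and so are its images under injective computable functions.

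## 3 Algorithmic strategies

### 3.1 Classes of strategies

A *one-counter strategy* is computed by a deterministic automaton with finite control and one counter with values in $\mathbb N$. At each step the automaton reads a decision, tests whether the counter is zero, changes its control state, and changes the counter by at most one. The action played depends on the control state. *Finite-memory* strategies are those that do not use the counter.

**Definition 2.** A class $\mathcal C$ of strategies is *algorithmic* if it contains all one-counter strategies, contains only computable strategies, and the set of triples $(Ag,Act,e)$ such that program $e$ computes a strategy of $\mathcal C$ is arithmetical.

The one-counter, deterministic pushdown, logarithmic-space, polynomial-time and computable strategies all form algorithmic classes. The counter cannot be dropped from the definition, by a familiar consequence of Rabin's work.

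**Proposition 1.** *On finite CGSs, every BSL sentence has the same truth value with finite-memory strategies as in the usual semantics.*

*Proof.* We show by induction that the two semantics agree on all formulas under assignments of finite-memory strategies. Only $\langle\!\langle x\rangle\!\rangle\varphi$ needs an argument. Its witnesses in the usual semantics form a set of labellings of the tree $Dec^*$ that is definable in monadic second-order logic. If this set is non-empty, it contains a regular labelling [19], that is, a finite-memory strategy. ∎

Our lower bounds use the following structures.

**Definition 3.** For $m\ge1$, the CGS $\mathcal G_m$ has one agent $a$, actions $0$ and $1$, and states $\{0,1\}\times\mathbb Z_m$. The initial state is $(0,0)$, and action $c$ leads from $(b,i)$ to $(c,i+1)$. Proposition $p$ labels the states $(1,i)$, and proposition $r$ labels the states $(b,0)$.

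Histories of $\mathcal G_m$ are binary words. At a word $u$, $p$ says that $u$ ends with $1$, and $r$ says that $m$ divides $|u|$. Define
$$[x]:=(a,x)\mathbf Xp,\qquad \bigcirc\varphi:=\langle\!\langle y\rangle\!\rangle(a,y)\mathbf X(p\wedge\varphi).$$
Formula $[x]$ holds at $u$ iff the strategy $x$ plays $1$ at $u$. If $\varphi$ depends neither on $y$ nor on the binding of $a$, then $\bigcirc\varphi$ holds at $u$ iff $\varphi$ holds at $u1$.

For example, consider
$$\langle\!\langle x\rangle\!\rangle\big((a,?)\mathbf{EG}[x]\ \wedge\ \neg\langle\!\langle y\rangle\!\rangle(a,y)\mathbf G[x]\big).$$
With computable strategies this sentence is true in $\mathcal G_1$: take for $x$ an infinite computable tree without computable branches [10]. The translation of [11] turns it into a contradiction. This only refutes one translation, and we will show that no other one works.

From now on, $\mathcal C$ is a fixed algorithmic class.

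### 3.2 Upper bounds

For a state formula $\varphi$, let $T_\varphi$ be the set of codes of triples $(\mathcal G,\chi,h)$ such that $\mathcal G,\chi,h\models_{\mathcal C}\varphi$. Here $\chi$ is given by programs for strategies in $\mathcal C$, and its domain includes the free variables of $\varphi$.

**Proposition 2.** *From $k$ and $\varphi\in\mathrm{BSL}_k$ one can compute a first-order definition of $T_\varphi$ in $(\mathbb N,+,\times,H_k)$.*

*Proof.* The proof is by induction on $\varphi$, for all $k$ at once. The set of well-formed codes is arithmetical by Definition 2. Atoms, Boolean connectives, bindings and unbindings are immediate. A strategy quantifier is a number quantifier over the programs for strategies in $\mathcal C$. A finitary path quantifier is a number quantifier over the finite continuations of $h$ that follow $\chi$, since each of these extends to an outcome.

Let $\varphi=\mathbf E\psi$ be non-finitary. The state subformulas of $\psi$ have rank at most $k-1$, so their truth is first-order definable from $H_{k-1}$. The statement "$\pi\in\mathrm{out}(h,\chi)$ and $\pi$ satisfies $\psi$ at position $|h|$" is therefore first-order in $\pi$ and $H_{k-1}$. This gives a $\Sigma^1_1(H_{k-1})$ definition of $T_\varphi$, and (F2) turns it into a first-order definition from $H_k$. ∎

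## 4 Expressivity

### 4.1 Coding sets by strategies

A *sort* is a pair $\tau=(k,l)\in\mathbb N^2$. It has a class of sets $\Gamma_\tau$, a distinguished member $J_\tau\in\Gamma_\tau$ and, unless it is $(0,0)$, a predecessor $\tau^-$.

| $\tau$ | $\Gamma_\tau$ | $J_\tau$ | $\tau^-$ |
|---|---|---|---|
| $(0,0)$ | $\{\emptyset\}$ | $\emptyset$ | none |
| $(k,0)$, $k\ge1$ | $\Sigma^1_1(H_{k-1})$ | $\mathbb N\setminus H_k$ | $(k-1,0)$ |
| $(k,l)$, $l\ge1$ | $\Sigma^0_l(H_k)$ | $H_k^{(l)}$ | $(k,l-1)$ |

By (F1) and (F2), every set in $\Gamma_\tau$ is computable from $J_\tau$. Moreover $\Gamma_\tau=\Sigma^1_1(J_{\tau^-})$ in the second row and $\Gamma_\tau=\Sigma^0_1(J_{\tau^-})$ in the third.

We describe these classes by *counter programs*. Such a program has $d$ counters and finitely many locations, some of them accepting. An instruction increments, decrements or zero-tests a counter, chooses nondeterministically between two locations, or branches on whether the value of the first counter belongs to an oracle. The input is placed in the first counter, and we assume that every program starts by resetting the others.

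By Minsky's simulation [15], we can fix $d$ so that these programs simulate all oracle Turing machines. Hence:

- every $\Sigma^0_1(Z)$ set is the set of inputs on which some run of a suitable program with oracle $Z$ reaches an accepting location;
- every $\Sigma^1_1(Z)$ set is the set of inputs on which some run of a suitable program with oracle $Z$ visits accepting locations infinitely often.

For the second point, use the normal form of (F2). The program repeatedly guesses the next value of $f$, checks $V$, and passes through an accepting location if the check succeeds.

For a $d$-tuple $t$ of variables, let $[t]:=[t_1]\wedge\dots\wedge[t_d]$. For each sort $\tau\neq(0,0)$, take four fresh $d$-tuples $\mathit{run}_\tau$, $\mathit{acc}_\tau$, $\mathit{yes}_\tau$ and $\mathit{no}_\tau$.

**Definition 4.** Let $\gamma_{(0,0)}:=\bot$. For $\tau=(k,l)\ne(0,0)$, let
$$\mathit{ok}_\tau:=[\mathit{run}_\tau]\wedge\big([\mathit{yes}_\tau]\to\bigcirc\gamma_{\tau^-}\big)\wedge\big([\mathit{no}_\tau]\to\bigcirc\neg\gamma_{\tau^-}\big),$$
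$$\gamma_\tau:=\begin{cases}(a,?)\,\mathbf E\big(\mathbf G\,\mathit{ok}_\tau\wedge\mathbf{GF}[\mathit{acc}_\tau]\big)&\text{if }l=0,\\[2pt] \langle\!\langle y\rangle\!\rangle(a,y)\big(\mathit{ok}_\tau\,\mathbf U\,(\mathit{ok}_\tau\wedge[\mathit{acc}_\tau])\big)&\text{if }l\ge1.\end{cases}$$
For an assignment $\chi$ of the free variables of $\gamma_\tau$, let $\mathrm{Set}_\tau(\chi)=\{n:\mathcal G_m,\chi,0^n1\models_{\mathcal C}\gamma_\tau\}$.

Formula $\gamma_{(k,l)}$ has rank $k$, and it is an SL formula if $k=0$. Its truth depends neither on $m$ nor on the current binding of $a$. Every finite continuation is followed by some finite-memory strategy. So for $l\ge1$, $\gamma_\tau$ holds at $u$ iff there is a finite path from $u$ that satisfies $\mathit{ok}_\tau$ throughout and ends in $[\mathit{acc}_\tau]$.

**Lemma 1.** *As $\chi$ ranges over assignments of strategies from $\mathcal C$, the set $\mathrm{Set}_\tau(\chi)$ ranges over exactly $\Gamma_\tau$.*

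*Proof.* The case $\tau=(0,0)$ is trivial, so assume $\tau\neq(0,0)$.

We first show by induction on $\tau$ that the set of words satisfying $\gamma_\tau$ is in $\Gamma_\tau$. Each $[t]$ defines a computable set of words. By the induction hypothesis, the set of words satisfying $\mathit{ok}_\tau$ is computable from $J_{\tau^-}$. So the set of words satisfying $\gamma_\tau$ is $\Sigma^1_1(J_{\tau^-})$ if $l=0$, and $\Sigma^0_1(J_{\tau^-})$ otherwise. Hence $\mathrm{Set}_\tau(\chi)\in\Gamma_\tau$.

Conversely, let $N\in\Gamma_\tau$. Take a program $P_\tau$ that accepts $N$ with oracle $J_{\tau^-}$. For each iterated predecessor $\rho\neq(0,0)$ of $\tau$, take a program $P_\rho$ that accepts $J_\rho$ with oracle $J_{\rho^-}$. Acceptance is by infinitely many visits for sorts of the form $(j,0)$, and by one visit for the other sorts.

We assemble these programs into a finite graph in which every location has one edge labelled $0$ and one labelled $1$. Edges may test and update the $d$ counters.

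- A new initial location loops on $0$, incrementing the first counter, and enters $P_\tau$ on $1$.
- The edges of an ordinary instruction are its possible continuations. For a zero test, one edge requires the counter to be zero and the other requires it to be positive.
- An oracle query of $P_\rho$ becomes a choice between a new *yes-location* and a new *no-location*, both counted as locations of $P_\rho$. From either of them, edge $0$ continues $P_\rho$ with the guessed answer. Edge $1$ enters $P_{\rho^-}$, if $\rho^-\ne(0,0)$.
- All remaining edges lead to a sink.

A binary word determines a path from the initial location. Call the word *valid* if, starting with all counters at zero, every test on this path succeeds and no counter becomes negative.

Let $L$ be a set of locations and $j\le d$. A one-counter strategy can track the location and the $j$-th counter, and play $1$ exactly when the location is in $L$ and no violation has occurred on that counter. Assigning these $d$ strategies to a tuple $t$ makes $[t]$ true exactly at the valid words that lead to $L$. In this way we let $\mathit{run}_\rho$, $\mathit{acc}_\rho$, $\mathit{yes}_\rho$ and $\mathit{no}_\rho$ describe, respectively, all locations of $P_\rho$, its accepting locations, its yes-locations and its no-locations.

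We claim that if a valid word $u$ leads to the start of $P_\rho$ with $n$ in the first counter, then $\gamma_\rho$ holds at $u$ iff $P_\rho$ accepts $n$ with oracle $J_{\rho^-}$. The proof is by induction on $\rho$. The paths from $u$ on which $[\mathit{run}_\rho]$ holds throughout are the runs of $P_\rho$ with guessed oracle answers. At a yes- or no-location, $\bigcirc\gamma_{\rho^-}$ holds iff the first counter is in $J_{\rho^-}$. This is the induction hypothesis, or is trivial if $\rho^-=(0,0)$. So the paths on which $\mathit{ok}_\rho$ holds throughout are the runs with correct answers, and $\gamma_\rho$ states the acceptance condition. This proves the claim.

The word $0^n1$ is valid and leads to the start of $P_\tau$ with input $n$. Hence $\mathrm{Set}_\tau(\chi)=N$. ∎

Lemma 1 lets us work in a more convenient logic.

**Definition 5.** The *atoms* of the logic $\mathsf L_k$ are the first-order sentences over $(\mathbb N,<)$ in which $r$ and set variables occur as unary predicates. Formulas are built from atoms by Boolean connectives and quantifiers $\exists S\in\Gamma_{(j,l)}$ with $j\le k$. We write $m\Vdash\Theta$ if $\Theta$ is true when $r$ is the set of multiples of $m$.

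**Proposition 3.** *From an $\mathsf L_k$ sentence $\Theta$ one can compute a $\mathrm{BSL}_k$ sentence $\Phi$ such that, for all $m\ge1$, $\mathcal G_m\models_{\mathcal C}\Phi$ iff $m\Vdash\Theta$. If $k=0$, then $\Phi$ is an SL sentence.*

*Proof.* Give each set variable $S$ of sort $\tau$ its own copy $\gamma^S$ of $\gamma_\tau$, with fresh free variables. Translate $\exists S\in\Gamma_\tau$ into existential strategy quantifiers for these variables.

By Kamp's theorem [9, 6], every atom is effectively equivalent to an LTL formula evaluated at position $0$. Let $\theta$ be this formula with each $S$ replaced by $\bigcirc\gamma^S$, and translate the atom into $\langle\!\langle y\rangle\!\rangle(a,y)(\mathbf G\neg p\wedge\theta)$. We read its temporal operators as those of SL, so they do not increase the rank.

The conjunct $\mathbf G\neg p$ selects the play $0^\omega$. At position $n$ of this play, $r$ holds iff $m$ divides $n$, and $\bigcirc\gamma^S$ holds iff $n$ is in the set coded for $S$. Correctness follows by induction from Lemma 1. ∎

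### 4.2 Coding arithmetic

The atoms of $\mathsf L_k$ see only the order of $\mathbb N$. We obtain addition and multiplication by representing each number by an infinite set of positions.

A *code* is a tuple $\mathbf c=(C,D,A_1,A_2,A_3,M_1,M_2,M_3)$ of subsets of $\mathbb N$. We use the following terms.

- A *point* is a c.e. set $R$ such that $R\cap C$ is cohesive.
- Points $R,R'$ are *equivalent*, written $R\approx R'$, if $R\cap R'\cap C$ is infinite. By cohesiveness, this holds iff $R\cap C$ and $R'\cap C$ differ by a finite set.
- A point $R$ *lies in* a set $S$ if $(R\cap C)\setminus S$ is finite.
- A point $R'$ *follows* a point $R$ if there are infinitely many $n\in R\cap C$ with $n+1\in R'\cap C$.
- A *block* is a maximal interval of $C$.

**Definition 6.** The structure $\mathfrak M(\mathbf c)$ has as elements the points that lie in $D$, modulo $\approx$. The relation $\mathrm{Add}(R_1,R_2,R_3)$ holds if infinitely many blocks meet all three sets $R_i\cap A_i$. The relation $\mathrm{Mul}$ is defined in the same way from the sets $M_i$.

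"Lies in", "follows", Add and Mul are invariant under $\approx$. These relations, and $\approx$ itself, are expressed by atoms. Being a point is expressed with a quantifier over $\Gamma_{(0,1)}$, the class of c.e. sets. So every first-order statement about $\mathfrak M(\mathbf c)$ translates effectively into $\mathsf L_0$, with $\mathbf c$ as free variables.

The next lemma shows that any family of points can be singled out by one set.

**Lemma 2.** *Let $I$ be a set of indices of points that contains, with any $e$, all indices of points equivalent to $W_e$. There is a set $S$ such that a point $W_e$ lies in $S$ iff $e\in I$. It is defined from $C$ and $I$ by a fixed first-order formula of arithmetic.*

*Proof.* Let $I'$ be the set of the remaining indices of points, and put
$$S=\bigcup_{e\in I}\Big(W_e\setminus\bigcup_{e'\in I',\ e'<e}W_{e'}\Big).$$
For $e\in I$ and $e'\in I'$, the set $W_e\cap W_{e'}\cap C$ is finite.

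If $e\in I$, then $(W_e\cap C)\setminus S$ is covered by finitely many of these finite sets, so $W_e$ lies in $S$. If $e'\in I'$, then $W_{e'}\cap S$ is covered by the sets $W_e$ with $e\in I$ and $e<e'$. So $W_{e'}\cap C\cap S$ is finite, and $W_{e'}$ does not lie in $S$. ∎

Say that a code is *arithmetic-like* if Add and Mul are the graphs of operations that make $\mathfrak M(\mathbf c)$ the non-negative part of a discretely ordered commutative ring. This is a single first-order condition on $\mathfrak M(\mathbf c)$. The numerals $\underline n=1+\dots+1$ then form a copy of $(\mathbb N,+,\times)$.

Say that an arithmetic-like code is *aligned* if $\underline0$ lies in $r$ and, for every element $R$, the element $R+1$ follows $R$.

**Lemma 3.** *There is $\ell_0\ge1$ such that for every $m\ge1$, with $r$ the set of multiples of $m$, there is an aligned code $\mathbf c$ with components in $\Gamma_{(0,\ell_0)}$ and $\mathfrak M(\mathbf c)\cong(\mathbb N,+,\times)$.*

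*Proof.* Let $K=\{t_0<t_1<\dots\}$ be an arithmetical cohesive set of positive integers. The intervals $B_t=\{mt^2+j:0\le j<t\}$, for $t\geq1$, are pairwise disjoint and non-adjacent. Put
$$C=\bigcup_{t\in K}B_t,\qquad R_j=\{mt^2+j:t>j\}\quad(j\in\mathbb N).$$
The blocks are the $B_t$ with $t\in K$. The sets $R_j$ are computable and pairwise disjoint. By (F3), each $R_j\cap C=\{mt^2+j:t\in K,\ t>j\}$ is cohesive. So the $R_j$ are pairwise inequivalent points. By Lemma 2, choose $D$ so that a point lies in $D$ iff it is equivalent to some $R_j$.

Fix a computable sequence $(j^s_1,j^s_2,j^s_3)_{s\in\mathbb N}$ that lists exactly the triples with $j_1+j_2=j_3$, each infinitely often. Whenever $j_1^s,j_2^s,j_3^s<t_s$, put $mt_s^2+j^s_i$ into $A_i$ for $i=1,2,3$, and put nothing else into these sets.

The block $B_{t_s}$ meets all three sets $R_{j_i}\cap A_i$ iff $(j_1,j_2,j_3)$ is the $s$-th triple and its entries are below $t_s$. Since $t_s$ tends to infinity, $\mathrm{Add}(R_{j_1},R_{j_2},R_{j_3})$ holds iff $j_1+j_2=j_3$. Define the sets $M_i$ in the same way for multiplication.

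Thus $j\mapsto R_j$ is an isomorphism. The code is aligned, because $R_0$ consists of multiples of $m$ and $R_{j+1}$ follows $R_j$. Each component is defined by a fixed first-order formula of arithmetic with $m$ as a number parameter, so one $\ell_0$ works for all $m$. ∎

**Lemma 4.** *There is $\ell_1\ge1$ with the following property. Let $\mathbf c$ be an arithmetic-like code with components in $\Gamma_{(0,\ell_0)}$, let $j\ge0$, and let $N$ be computable from $H_j$. Then there is $S\in\Gamma_{(j,\ell_1)}$ such that the elements of $\mathfrak M(\mathbf c)$ lying in $S$ are exactly the numerals $\underline n$ with $n\in N$.*

*Proof.* On indices of c.e. sets, the domain, equality and operations of $\mathfrak M(\mathbf c)$ are defined by fixed first-order formulas of arithmetic with parameters $\mathbf c$. So is the relation "$W_e$ represents $\underline n$". Indeed, it says that there is a sequence of indices $e_0,\dots,e_n=e$ that starts with the zero of $\mathfrak M(\mathbf c)$ and increases by one at each step.

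Apply Lemma 2 to the set of indices that represent some $\underline n$ with $n\in N$. The resulting set $S$ is defined by a fixed formula from $\mathbf c$ and $N$, and these parameters are computable from $H_j^{(\ell_0)}$. So $S\in\Sigma^0_{\ell_1}(H_j)$, where $\ell_1$ depends only on that formula and on $\ell_0$. ∎

**Definition 7.** A code with components in $\Gamma_{(0,\ell_0)}$ is *correct* if it is arithmetic-like, is aligned, and satisfies induction for all $S\in\Gamma_{(0,\ell_1)}$. The last condition means that if $\underline0$ lies in $S$, and $R+1$ lies in $S$ whenever the element $R$ does, then all elements lie in $S$.

Correctness is expressible in $\mathsf L_0$. By Lemma 3, correct codes exist for every $m$.

**Lemma 5.** *Let $r$ be the set of multiples of $m$ and let $\mathbf c$ be correct. Then $n\mapsto\underline n$ is an isomorphism from $(\mathbb N,+,\times)$ to $\mathfrak M(\mathbf c)$, and $\underline n$ lies in $r$ iff $m$ divides $n$.*

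*Proof.* By Lemma 4 with $j=0$ and $N=\mathbb N$, the numerals are exactly the elements lying in some $S\in\Gamma_{(0,\ell_1)}$. Induction for this $S$ shows that every element is a numeral.

Residue classes modulo $m$ are c.e., so by cohesiveness every point lies in exactly one of them. If $R'$ follows $R$, then its residue is that of $R$ plus one. Since the code is aligned, the residue of $\underline n$ is $n \bmod m$. ∎

It remains to define hyperjumps inside $\mathfrak M(\mathbf c)$.

**Lemma 6.** *From $k$ one can compute an $\mathsf L_k$ formula $\mathrm{Hyp}_k(\mathbf c,R)$ such that, whenever $\mathbf c$ is correct and $R$ represents $\underline n$, the formula holds iff $n\in H_k$.*

*Proof.* Let $\mathrm{Cl}(Z,N)$ be the following first-order statement of arithmetic, with predicates $Z$ and $N$:
$$\forall e\,\forall u\ \Big(\forall v\,\big(\langle u,v\rangle\in W_e^Z\to\langle e,v\rangle\in N\big)\ \to\ \langle e,u\rangle\in N\Big).$$
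The set $Z^\sharp$ is the least $N$ that satisfies it. It clearly satisfies it. Conversely, assume $\mathrm{Cl}(Z,N)$ and $\langle e,u\rangle\notin N$. Then there is $v$ with $\langle u,v\rangle\in W^Z_e$ and $\langle e,v\rangle\notin N$. Iterating gives an infinite sequence from $u$, so $\langle e,u\rangle\notin Z^\sharp$.

Let $\mathrm{Hyp}_0$ be false, and let $\mathrm{Hyp}_{k+1}(\mathbf c,R)$ be
$$\forall S\in\Gamma_{(k+1,\ell_1)}\ \big(\mathrm{Cl}^*(S)\to R\text{ lies in }S\big).$$
Here $\mathrm{Cl}^*(S)$ is $\mathrm{Cl}(Z,N)$ interpreted in $\mathfrak M(\mathbf c)$, with $\mathrm{Hyp}_k$ for $Z$ and "lies in $S$" for $N$.

By Lemma 5 and the induction hypothesis, every $S$ that satisfies $\mathrm{Cl}^*$ represents a superset of $H_{k+1}$. By Lemma 4, some $S\in\Gamma_{(k+1,\ell_1)}$ represents $H_{k+1}$ itself, and this $S$ satisfies $\mathrm{Cl}^*$. So the formula defines $H_{k+1}$. ∎

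**Proposition 4.** *From $k$ and a first-order formula $\theta(n)$ over $(\mathbb N,+,\times,H_k)$, one can compute a $\mathrm{BSL}_k$ sentence $\Phi$ such that, for all $m\ge1$, $\mathcal G_m\models_{\mathcal C}\Phi$ iff $\theta(m)$ is true. If $k=0$, then $\Phi$ is an SL sentence.*

*Proof.* Let $\Theta$ be the following $\mathsf L_k$ sentence:

> There is a correct code $\mathbf c$ such that the least non-zero element of $\mathfrak M(\mathbf c)$ lying in $r$ satisfies $\theta$ in $\mathfrak M(\mathbf c)$, with $H_k$ interpreted by $\mathrm{Hyp}_k$.

A correct code exists by Lemma 3. For every correct code, the element in question is $\underline m$ by Lemma 5. By Lemmas 5 and 6, it satisfies $\theta$ iff $\theta(m)$ is true. Now apply Proposition 3. ∎

### 4.3 The hierarchy

We can now determine what each level of path quantification expresses on the structures $\mathcal G_m$.

**Theorem 1.** *Let $\mathcal C$ be an algorithmic class and let $k\ge0$. A set of positive integers has the form $\{m:\mathcal G_m\models_{\mathcal C}\Phi\}$ for a $\mathrm{BSL}_k$ sentence $\Phi$ if, and only if, it is arithmetical in $H_k$. It has this form for an SL sentence if, and only if, it is arithmetical.*

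*Proof.* One direction is Proposition 2, since $\mathcal G_m$ is computable from $m$ and $\mathrm{SL}\subseteq\mathrm{BSL}_0$. The other is Proposition 4 with (F1). ∎

**Corollary 1.** *For every algorithmic class and every $k$, some $\mathrm{BSL}_{k+1}$ sentence is not equivalent on finite CGSs to any $\mathrm{BSL}_k$ sentence. In particular, BSL is strictly more expressive than SL, already with one agent and two actions.*

*Proof.* By (F2), the set $\{n+1:n\in H_{k+1}\}$ is not arithmetical in $H_k$. ∎

**Theorem 2.** *For every algorithmic class, model checking on finite CGSs is many-one equivalent to $\emptyset^{(\omega)}$ for SL, to $H_k^{(\omega)}$ for $\mathrm{BSL}_k$, and to $H_\omega$ for BSL. The lower bounds hold on the fixed two-state structure $\mathcal G_1$.*

*Proof.* Proposition 2 reduces model checking of $\mathrm{BSL}_k$ to the theory of $(\mathbb N,+,\times,H_k)$. Proposition 4, applied to sentences $\theta$ and $m=1$, gives the converse reduction, with values in SL when $k=0$. The first two claims follow by (F1).

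Both reductions are uniform in $k$. The statement $n\in H_k$ is expressed by a sentence over $(\mathbb N,+,\times,H_k)$, so $H_\omega$ reduces to model checking of BSL on $\mathcal G_1$. Conversely, the negation of a first-order sentence over this structure is trivially $\Sigma^1_1(H_k)$. By (F2), the truth of the sentence reduces effectively to membership in $H_{k+1}$, and hence in $H_\omega$. ∎

## 5 Extensions and fragments

### 5.1 Epistemic Strategy Logic

The logic ESL of [11] adds to BSL propositions that name the last actions played, and distributed knowledge operators $D_A$. We read $D_A\varphi$ as true at $h$ if $\varphi$ is true, under the same assignment, at every history that no agent of $A$ distinguishes from $h$. We assume that the indistinguishability relations are computable and are given by programs. This covers synchronous perfect recall and memoryless observation. Ranks are defined as before.

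**Corollary 2.** *For every algorithmic class, model checking on finite CGSs with computable indistinguishability relations is many-one equivalent to $H_k^{(\omega)}$ for ESL sentences of rank at most $k$, and to $H_\omega$ for all ESL sentences.*

*Proof.* Action propositions are computable from the history, and $D_A$ is a number quantifier over histories. So Proposition 2 extends to ESL, and the upper bounds follow as in Theorem 2. The lower bounds are inherited from BSL. ∎

With algorithmic strategies, it is therefore the path quantifier that determines the degree. Imperfect information does not increase it.

### 5.2 One-Goal and Boolean-Goal sentences

A *goal* is a sequence of bindings, one for each agent, followed by an LTL formula. *One-Goal* sentences [16] are Boolean combinations of propositions and of sentences consisting of a quantifier prefix and one goal, whose LTL formula may use smaller One-Goal sentences as atoms. The *Boolean-Goal* fragment allows a Boolean combination of goals after the prefix.

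The One-Goal fragment is unaffected by computability. The argument is the usual one for its behavioural semantics [16].

**Proposition 5.** *On finite CGSs, every One-Goal sentence has the same truth value with computable strategies as in the usual semantics.*

*Proof.* We show by induction that the truth value at a history $h$ is the same in both semantics and depends only on $\mathrm{st}(h)$. Subsentences can then be treated as propositions.

Let the prefix quantify $x_1,\dots,x_n$. Take the product of the CGS with a deterministic parity automaton for the LTL formula, and play the following game on it, starting from $\mathrm{st}(h)$. In each round, actions for $x_1,\dots,x_n$ are chosen in this order, by Verifier for existential variables and by Refuter for universal ones. The bindings then determine a decision. This finite parity game is positionally determined [4].

Suppose that Verifier has a positional winning strategy $f$. For an existential variable $x_i$, and strategies $\sigma_1,\dots,\sigma_{i-1}$ for the earlier variables, define $\sigma_i$ as follows. On an extension $h'$ of $h$, it plays the action that $f$ prescribes at the product state reached by $h'$ after the choices $\sigma_1(h'),\dots,\sigma_{i-1}(h')$. Elsewhere it is constant. This strategy is computable if the earlier ones are. The resulting play follows $f$, so the sentence is true in both semantics. If Refuter wins, the symmetric argument shows that it is false in both. ∎

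**Theorem 3.** *There is a finite CGS on which, for every algorithmic class, model checking Boolean-Goal sentences is many-one equivalent to $\emptyset^{(\omega)}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, consider the SL sentences produced by Proposition 4 for $k=0$ and $m=1$.

In these sentences, the formulas $\bigcirc\varphi$, the formulas $\gamma_{(0,l)}$ and the translated atoms of $\mathsf L_0$ make first-order statements about $\{0,1\}^*$. They use only the prefix order, the predicate "ends with $1$", and the sets defined by the formulas $[x]$. So we can rewrite each sentence as a monadic second-order sentence over this tree. The proof of Lemma 1 needs only that the sets $[x]$ range over a family $\mathcal F$ of computable sets that contains the languages of our one-counter automata. Hence the monadic theory of the tree, with set quantifiers restricted to any such family, is $\emptyset^{(\omega)}$-hard. We reduce one of these theories to the Boolean-Goal fragment.

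Take three agents with actions $0,1,2$, and a CGS whose state records and displays the last decision. Let $\mathsf a_i$, $\mathsf b_i$ and $\mathsf c_i$ be LTL formulas saying that the first, second and third agent, respectively, plays $i$ in the current round. Write $(y,y',x)\psi$ for the goal that binds the agents to $y$, $y'$ and $x$. For a binary word $u=u_1\dots u_n$, let $\hat u$ be the history $(u_1,u_1,0)\dots(u_n,u_n,0)$.

Call a strategy $x$ *passive* if $x(\hat u)=0$ for all $u$. It then *represents* the set $\{u:x(\hat u\,(2,2,0))=1\}$. Passivity is expressed by
$$[\![y]\!]\,(y,y,x)\big(\mathsf c_0\,\mathbf W\,(\mathsf c_0\wedge\mathsf a_2)\big).$$
Indeed, if $x$ is not passive, a finite-memory strategy $y$ can lead to a shortest $\hat u$ with $x(\hat u)\neq0$. The sets represented by passive strategies of $\mathcal C$ form a family $\mathcal F$ as above.

Say that $y$ *names* $u$ if $y(\hat u)=2$, and $y(\hat v)=i$ whenever $vi$ is a prefix of $u$. Every word has a finite-memory name. Fix a passive strategy $z$. Then $y$ names some word iff $(y,y,z)\mathbf F\,\mathsf a_2$ holds. If $y$ and $y'$ name $u$ and $u'$, and $x$ is passive, then:

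- $u$ is a prefix of $u'$ iff $(y,y',z)\big((\bigvee_i\mathsf a_i\wedge\mathsf b_i)\,\mathbf U\,\mathsf a_2\big)$;
- $u$ ends with $1$ iff $(y,y,z)\big(\neg\mathsf a_2\,\mathbf U\,(\mathsf a_1\wedge\mathbf X\mathsf a_2)\big)$;
- $u$ is in the set represented by $x$ iff $(y,y,x)\big(\neg\mathsf a_2\,\mathbf U\,(\mathsf a_2\wedge\mathbf X\mathsf c_1)\big)$.

Translate a monadic sentence by first quantifying a passive $z$, then relativising set quantifiers to passive strategies and first-order quantifiers to names. All quantifiers are evaluated at the empty history and range over the non-empty class $\mathcal C$. The result can therefore be put in prenex form, which is a Boolean-Goal sentence. ∎

The first part of this proof shows in passing that the theory considered in [1, 22] is undecidable. We claim no priority for that special case. It can also be read off from [8], once c.e. sets are coded as in Lemma 1.

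## 6 Conclusion

The equivalence of BSL and SL holds for arbitrary strategies and, on finite structures, for finite-memory ones. It fails for every algorithmic class. For such a class, strategy quantifiers behave like quantifiers over numbers, while the path quantifier still ranges over all infinite plays. On the structures $\mathcal G_m$ this accounts exactly for the difference between the two logics, with one hyperjump for each rank.

Our sentences use several alternations of strategy quantifiers, and we have not determined how many are needed for undecidability or for the separation. Theorem 1 characterises definability on the family $\mathcal G_m$ only, and a characterisation on all finite structures remains open. It would also be interesting to compare the two logics for larger classes, such as the arithmetical or hyperarithmetical strategies.
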